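# The Number of Particles Needed for Annealed Maximization of Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the interacting particle algorithm used by Amzal, Ebguy and Roland to calibrate option pricing models. At iteration $n$, each of $N$ particles is weighted by a product of $J(n)$ simulated utilities. We assume a compact parameter set and a utility that lies between positive constants, is continuous in law, and is random at the unique optimum. Importance proposals dominate a Gaussian kernel of variance of order $1/J(n)$, Metropolis proposal densities are bounded above and below, and $J(n+1)/J(n)\to1$. Let $\kappa$ be the relative entropy of the utility-weighted data law at the optimum. We prove that the error is $O(N^{-\delta})$ once $N$ exceeds
$$e^{\kappa J(n)}\min\{n,e^{\kappa J(n)}\}$$
by a factor $e^{\varepsilon J(n)}$. For cooling faster than logarithmic, the resulting exponent is sharp in every such model. For logarithmic cooling, it is sharp in the worst case over these models, so slow cooling can square the required population. For polynomial cooling and a smooth, nondegenerate interior optimum, we also compute the limiting error in the critical window.

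*Keywords:* Calibration; Expected Utility; Particle Systems; Simulated Annealing.

## 1. Introduction

Fitting a pricing model to stock and option prices at once leads to the maximization of an expectation $U(\gamma)=\mathbb E\,u(\gamma,Y)$. Here $\gamma$ is the parameter, $Y$ is a simulated data set, and $u$ is a constant minus a penalized pricing error. Amzal, Ebguy and Roland [2] treat this problem with the particle algorithm of [1], which builds on Müller's method [14]. The algorithm targets laws $\pi_n$ with density proportional to $U^{J(n)}$, and it replaces this power by a product of $J(n)$ simulated utilities. Write $\pi_n^N$ for the empirical law of its $N$ particles. The main theorem of [2] addresses the following question.

**Definition 1.1. (Population size problem)** Given a cooling schedule $J(n)\to\infty$, find how large $N$ must be for the error
$$e(n,N)=\sup_{|f|\le1}\mathbb E\,\big|\pi_n^Nf-\pi_nf\big|$$
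to be small. The number $N$ stays fixed during the run.

The supremum is over Borel functions. By approximation in $L^1$, continuous functions give the same value.

The sufficient condition of [2] is doubly exponential in $J(n)$. We show that the answer is governed by the single number
$$\kappa=\mathbb E\left[\frac{u(\gamma^*,Y)}{U(\gamma^*)}\log\frac{u(\gamma^*,Y)}{U(\gamma^*)}\right],\tag{1.1}$$
where $\gamma^*$ is the maximizer of $U$. Under Assumption (A) below, which requires in particular that $\gamma^*$ be unique and $\kappa>0$, the error is $O(N^{-\delta})$ whenever
$$\log N\ \ge\ (\kappa+\varepsilon)J(n)+\min\{\log n,\ \kappa J(n)\}.\tag{1.2}$$
The dimension, the diameter of the parameter set, the proposal scale and the local maxima affect the constants of the error bound, but they do not appear in (1.2).

The first term of (1.2) pays for the noise in the weights, and it is necessary in every model satisfying (A). The second pays for rare accidents, in which one very heavy particle removes the population from the optimum. We show by an example that it cannot be lowered in general. Logarithmic cooling, the classical guarantee for a single annealed chain [10], can therefore fail where linear cooling succeeds with the same population and the same final temperature.

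Section 2 describes the algorithm and the assumptions. Section 3 reviews earlier results, proves the convergence theorem and its two converses, and analyzes the critical window. Section 4 concludes.

## 2. A simulation-based optimization algorithm

### 2.1. The annealed utility

Let $\Gamma\subset\mathbb R^m$ be a nonempty compact set, equal to the closure of its interior, with diameter $\Delta$. All densities are taken with respect to the uniform probability $\lambda$ on $\Gamma$, and neighborhoods are relative to $\Gamma$. Given $\gamma$, the data $Y$ have law $p(\cdot\mid\gamma)$. We set
$$Z_n=\int U^{J(n)}d\lambda,\qquad \pi_n=Z_n^{-1}U^{J(n)}\lambda .$$
To *score* a position $\gamma$ at iteration $n$ is to draw fresh independent data $Y_1,\dots,Y_{J(n)}$ from $p(\cdot\mid\gamma)$ and compute
$$S=\sum_{j=1}^{J(n)}\log u(\gamma,Y_j).$$

### 2.2. The particle algorithm

The following is Algorithm 3.1 of [2], with proposal densities $k_n$ and $q_n$.

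**Algorithm 2.1.** Start from arbitrary positions $\gamma_1^{(0)},\dots,\gamma_N^{(0)}$. Iteration $n$ has three steps.

1. **Importance sampling.** Independently for each $i$, the parent $\gamma_i^{(n-1)}$ proposes a position $\tilde\gamma_i$ with density $k_n(\gamma_i^{(n-1)},\cdot)$. This position receives a score $S_i$ and the weight
$$w_i=\frac{e^{S_i}}{Z_n\,k_n(\gamma_i^{(n-1)},\tilde\gamma_i)}.$$
2. **Selection.** Draw $N$ pairs independently among the $\xi_i=(\tilde\gamma_i,S_i)$, with probabilities proportional to the $w_i$.
3. **Metropolis–Hastings.** Each selected pair $(\gamma,S)$ independently draws $\gamma'$ with density $q_n(\gamma,\cdot)$ and scores it, obtaining $S'$. It moves to $(\gamma',S')$ with probability
$$\min\{1,\ e^{S'-S}q_n(\gamma',\gamma)/q_n(\gamma,\gamma')\}.$$

The resulting positions are the $\gamma_i^{(n)}$, and $\pi_n^N$ is their empirical law. The factor $Z_n$ cancels in the selection and is never computed.

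**Assumption 2.2. (A)**

- (A1) $0<u_-\le u\le u_+<\infty$, and the law of $u(\gamma,Y)$ is weakly continuous in $\gamma$. We put $L=\log(u_+/u_-)$.
- (A2) $U$ has a unique maximizer $\gamma^*$, and $u(\gamma^*,Y)$ is not almost surely constant.
- (A3) For some $k_-,\sigma>0$, we have $k_n(x,\gamma)\ge k_-e^{-J(n)c(x,\gamma)}$, where $c(x,\gamma)=|x-\gamma|^2/(2\sigma^2)$.
- (A4) For some $\bar q$, we have $1/\bar q\le q_n\le\bar q$.
- (A5) The positive integers $J(n)$ are nondecreasing, tend to infinity, and satisfy $J(n+1)/J(n)\to1$.

Truncated Gaussian walks satisfy (A3) when their variance is at least $\sigma^2/J(n)$, and (A4) when their variance is bounded below. These are the tunings recommended in [2, Section 4.5]. Condition (A5) allows all logarithmic and polynomial schedules. Note that $0<\kappa\le L$.

## 3. Convergence issues

### 3.1. Overview of earlier results

Theorem 4.3 of [2] states that, for $T\le n$,
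$$e(n,N)\le\frac{2T}{\sqrt N}\prod_{k=n-T+1}^n\epsilon_k^{-2}+\prod_{k=n-T+1}^n(1-\epsilon_k^2),\qquad \epsilon_k^2=e^{-J(k)(mD^2/\sigma^2+L)}.\tag{3.1}$$
Here $D$ is the largest coordinate width of $\Gamma$. We read the utility bounds of [2] as bounds on $u$, as its proof requires. That proof replaces the Metropolis–Hastings step by a kernel with a density. The proposed schedule is logarithmic, with $\epsilon_k^2=k^{-c_0}$ and $c_0\le1$. The right side of (3.1) then tends to zero only if $\log N/n^{c_0}\to\infty$.

Later theory concerns other particle schemes. Giraud and Del Moral [9] obtain time-uniform bounds for annealing, with a number of Markov moves per level that is exponential in the inverse temperature. Han, Iyer and Slepčev [11] obtain polynomial cost with Langevin moves for double-well energies. Both annealing results use exact values of the objective. Del Moral, Gerber and Jasra [7] prove time-uniform bounds for time-homogeneous models by keeping a fixed fraction of the particles in a compact set. We also count particles in a set, but we must allow for the loss of all of them.

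The closest result is that of Chatterjee and Diaconis [6]. When the log-weight is concentrated, a single i.i.d. importance sample needs a size close to the exponential of a relative entropy. For sums of random products, the same transition is known from the random energy model [8, 4, 13]. These works explain the term $\kappa J(n)$ in (1.2), and we borrow their truncation of the weights.

They leave two questions open for Algorithm 2.1. First, its proposals are local and centered at the previous population. A one-step estimate must pay for the distance to $\gamma^*$, and it cannot see the second term of (1.2). Second, the lower bound of [6] for normalized weights uses a test function of the weight itself, whereas $e(n,N)$ involves positions only.

### 3.2. The formalism of tilted scores

Multiplying $u$ by a constant does not change the algorithm, so we take $U(\gamma^*)=1$. Unless stated otherwise, $J=J(n)$. Positive constants $C,b,\delta$ may change from line to line. They never depend on $n$, $N$ or the initial positions.

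Every neighborhood $B$ of $\gamma^*$ has positive measure. Hence, for large $n$,
$$e^{-o(J)}\le Z_n\le1,\qquad \pi_n(B^c)\le e^{-bJ},\tag{3.2}$$
with $b$ depending on $B$.

For $s\ge0$, put
$$\Lambda_\gamma(s)=\log\mathbb E\,u(\gamma,Y)^s,\qquad v_s(\gamma)=\Lambda_\gamma'(s),\qquad H_s(\gamma)=sv_s(\gamma)-\Lambda_\gamma(s).$$
These functions are jointly continuous in $(s,\gamma)$. We have $H_1=v_1-\log U$ and $H_1(\gamma^*)=v_1(\gamma^*)=\kappa$.

Let $\mathbb P_\gamma$ be the law of the data used to score $\gamma$, and let $\mathbb P^s_\gamma$ have density $e^{sS-J\Lambda_\gamma(s)}$ with respect to it. Under $\mathbb P_\gamma^s$, the score is a sum of $J$ i.i.d. terms with mean $v_s(\gamma)$ and range at most $L$. Hoeffding's inequality gives
$$\mathbb P^s_\gamma\big(|S-Jv_s(\gamma)|>\eta J\big)\le2e^{-2\eta^2J/L^2}.\tag{3.3}$$
Changing measure on the complementary event, we get, for large $J$ and all $\gamma$,
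$$\mathbb P_\gamma\big(S\ge J(v_s(\gamma)-\eta)\big)\ge\tfrac12e^{-J(H_s(\gamma)+s\eta)}.\tag{3.4}$$

On pairs $(\gamma,S)$, define the measures
$$h_n(d\gamma,dS)=\pi_n(d\gamma)\,\mathbb P^1_\gamma(dS),\qquad \hat h_n=\frac1N\sum_iw_i\delta_{\xi_i}.$$
Write $\mathbb E_{n-1}$ and $\mathbb P_{n-1}$ for conditioning on the first $n-1$ iterations. Wherever the parent lies,
$$\mathbb E_{n-1}[w_i\varphi(\xi_i)]=h_n\varphi,\qquad \mathbb E_{n-1}e^{S_i}\le1.\tag{3.5}$$
The first identity is the unbiasedness property of population Monte Carlo [5].

The kernel $M_n$ of Step 3 is a pseudo-marginal kernel [3], and it leaves $h_n$ invariant. Given the $\xi_i$ and their weights, the new particles are i.i.d. with law $\hat h_nM_n/\hat h_n1$. Since $\mathbb Ee^{S'}\le1$,
$$\text{a selected particle of score }S\text{ moves with probability at most }\bar qe^{-S}.\tag{3.6}$$

We use Chernoff's bound in the following form. If independent variables with values in $[0,K]$ have total mean at least $\mu$, their sum is below $\mu/2$ with probability at most $e^{-\mu/(8K)}$.

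### 3.3. A general convergence result

We begin with the truncation estimate, in the manner of [6].

**Lemma 3.1.** For every $K\ge1$,
$$e(n,N)\le3\sqrt{K/N}+\frac4N\sum_i\mathbb E[w_i;\,w_i>K].\tag{3.7}$$
In particular, with $C_0=L+\Delta^2/(2\sigma^2)$,
$$e(n,N)\le3\Big(\frac{e^{C_0J(n)}}{k_-N}\Big)^{1/2}.\tag{3.8}$$

**Proof.** Let $|\varphi|\le1$. By (3.5), the conditionally independent variables $w_i\varphi(\xi_i)\mathbf 1_{w_i\le K}$ have conditional second moments at most $K$. Therefore
$$\mathbb E|\hat h_n\varphi-h_n\varphi|\le\sqrt{K/N}+\frac2N\sum_i\mathbb E[w_i;\,w_i>K].$$
Moreover,
$$\Big|\frac{\hat h_n\varphi}{\hat h_n1}-h_n\varphi\Big|\le|\hat h_n\varphi-h_n\varphi|+|\hat h_n1-1|.$$
Take $\varphi=M_nf$, so that $h_n\varphi=\pi_nf$. Drawing the new particles adds an error of at most $N^{-1/2}$, which gives (3.7). For (3.8), take $K=e^{C_0J}/k_-$, which bounds every weight. ∎

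Inequality (3.8) uses only the bounds on $u$, condition (A3) and the invariance of $h_n$. It will cover the beginning of the run.

For a neighborhood $B$ of $\gamma^*$, let $X_n$ be the number of particles in $B$ after iteration $n$, and put
$$O_n=\frac{N-X_n}{X_n+1}.$$
Then $\pi_n^N(B^c)\le O_n$ and $1+O_n=(N+1)/(X_n+1)$. The next lemma shows that these odds contract once $B$ holds slightly more than $e^{\kappa J}$ particles, even if they form a tiny fraction of the population.

**Lemma 3.2.** Let $\beta>\kappa$. There are a neighborhood $B$ of $\gamma^*$ and $b>0$ such that, for large $n$:

(a) if the parent of $\xi_i$ lies in $B$, then $\mathbb E_{n-1}[w_i;\,w_i>e^{\beta J}]\le e^{-bJ}$;

(b) on $\{X_{n-1}\ge e^{\beta J}\}$,
$$\mathbb E_{n-1}O_n\le e^{-bJ}(1+O_{n-1})+N\exp(-e^{bJ}).$$

**Proof.** Let $\eta=(\beta-\kappa)/5$. Choose $B$ so that $c\le\eta$ on $B\times B$ and $v_1\le\kappa+\eta$ on $B$. Let
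$$E=\{(\gamma,S):\gamma\in B,\ S\le(\kappa+2\eta)J\}.$$
By (3.2) and (3.3), $h_n(E^c)\le e^{-bJ}$. If the parent is in $B$ and $\xi_i\in E$, then
$$w_i\le e^{(\kappa+3\eta)J}/(k_-Z_n)\le e^{(\beta-\eta)J}.$$
With (3.5), this proves (a).

For (b), let $\varphi=M_n\mathbf 1_B$. Invariance gives $h_n(1-\varphi)=\pi_n(B^c)$, so $h_n(\varphi\mathbf 1_E)\ge1/2$ for large $n$. Apply Chernoff's bound to the variables $w_i(\varphi\mathbf 1_E)(\xi_i)$ whose parents lie in $B$. Outside an event of conditional probability at most $\exp(-e^{\eta J}/16)$,
$$\hat h_n\varphi\ge X_{n-1}/(4N).$$

Given the weighted sample, $X_n$ is binomial with parameters $N$ and $r=\hat h_n\varphi/\hat h_n1$. For such a variable,
$$\mathbb E\frac{N+1}{X_n+1}=\frac{1-(1-r)^{N+1}}r\le\frac1r .$$
The conditional mean of $O_n$ is thus at most $\hat h_n(1-\varphi)/\hat h_n\varphi$. Using (3.5), and $O_n\le N$ on the exceptional event, we obtain
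$$\mathbb E_{n-1}O_n\le\frac{4N}{X_{n-1}}\pi_n(B^c)+N\exp(-e^{\eta J}/16).$$
Finally, $N/X_{n-1}\le2(1+O_{n-1})$, and (3.2) applies. ∎

The population near $\gamma^*$ may nevertheless be lost. We now show that two iterations rebuild it, from any configuration, with probability at least about $e^{-\kappa J}$. This estimate is the reason why the other modes do not enter (1.2).

**Lemma 3.3.** Let $\beta_2>\kappa$. There is $\beta_1\in(\kappa,\beta_2)$ with the following property. For every neighborhood $B$ of $\gamma^*$, all large $n$ and all $N\ge e^{\beta_2J(n+1)}$,
$$\mathbb P_{n-1}\big(X_{n+1}\ge e^{\beta_1J(n+1)}\big)\ge e^{-\beta_2J(n+1)}.$$

**Proof.** In this proof $J=J(n+1)$. Choose $s>1$ with $H_s(\gamma^*)<\beta_2$. By (A2), $\Lambda_{\gamma^*}$ is strictly convex. Since it vanishes at $1$,
$$\kappa<v_s(\gamma^*)\le H_s(\gamma^*).$$
Take $\beta_1\in(\kappa,v_s(\gamma^*))$. Choose $\eta>0$ and a neighborhood $B'\subset B$ of $\gamma^*$ such that $c\le\eta$ on $B'\times B'$ and, on $B'$,
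$$U\ge e^{-\eta},\qquad v_1\le\beta_2-\eta,\qquad v_s\ge\beta_1+3\eta,\qquad H_s\le\beta_2-(s+3)\eta .$$

*Iteration $n$ brings one particle into $B'$.* By (3.5) and Markov's inequality, $\max_ie^{S_i}\le2N$ with conditional probability at least $1/2$. On this event, by (A4) and (3.3), each selected particle moves into $B'$ with probability at least
$$\frac1{\bar q}\int_{B'}\mathbb E_\gamma\min\Big\{1,\frac{e^S}{2N}\Big\}\lambda(d\gamma)\ \ge\ \frac1{2\bar qN}\int_{B'}U(\gamma)^{J(n)}\,\mathbb P_\gamma^1(S\le\log N)\,\lambda(d\gamma)\ \ge\ \frac{e^{-\eta J}}{CN}.$$
There are $N$ independent attempts. So $B'$ contains a particle after iteration $n$ with probability at least $e^{-\eta J}/C$.

*Iteration $n+1$ multiplies this particle.* Let $i$ be the first index of a particle in $B'$, and let $x$ be its position. By Markov's inequality, the set
$$B''=\{\gamma\in B':k_{n+1}(x,\gamma)\le2/\lambda(B')\}$$
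has measure at least $\lambda(B')/2$. By (A3) and (3.4), the event
$$\{\tilde\gamma_i\in B'',\ S_i\ge(\beta_1+2\eta)J\}$$
has conditional probability at least $e^{-(\beta_2-2\eta)J}/C$. On this event $w_i\ge e^{(\beta_1+\eta)J}$. By (3.6), each selected copy of $\xi_i$ then stays in place with probability at least $1/2$.

Independently, $\sum_{j\ne i}w_j\le2N$ with probability at least $1/2$. When both events occur, $X_{n+1}$ is conditionally binomial with mean at least
$$\frac N2\,\frac{w_i}{w_i+2N}\ge\frac16\min\{N,w_i\}\ge\frac16e^{(\beta_1+\eta)J}.$$
It then exceeds $e^{\beta_1J}$ with probability at least $1/2$. The product of all these probabilities is at least $e^{-(\beta_2-\eta)J}/C$, which suffices for large $n$. ∎

We can now prove the main result.

**Theorem 3.4. (General convergence result)** Assume (A), and let $\varepsilon>0$. There are $C,\delta>0$ such that, for all initial positions and all $n,N$ satisfying (1.2),
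$$e(n,N)\le CN^{-\delta}.$$

**Proof.** *Step 1: the beginning of the run.* Let $\theta=1/(2C_0)$. By (3.8),
$$e(k,N)\le CN^{-1/4}\qquad\text{whenever }J(k)\le\theta\log N.\tag{3.9}$$
We may therefore assume that $N$ is large and that $J=J(n)>\theta\log N$.

Let $n_0$ be the first index with $J(n_0)\ge\frac\theta2\log N$. It tends to infinity with $N$. By (A5), for each fixed $T$ and large $N$ we have $J(n_0+T)\le\theta\log N$, and so $n>n_0+T$. For $n_0\le k\le n$,
$$\tfrac\theta2\log N\le J(k)\le\kappa^{-1}\log N.$$

Set $\beta_2=\kappa+\varepsilon/3$ and take $\beta_1$ from Lemma 3.3. Choose $\beta\in(\kappa,\beta_1)$ and take $B$ from Lemma 3.2. Put
$$\ell_k=e^{\beta J(k)},\qquad\rho=e^{\beta_2J}/N,\qquad r=e^{-\beta_2J}.$$
Condition (1.2) gives
$$\rho\min\{n,1/r\}\le e^{-\varepsilon J/3}\le N^{-\varepsilon\theta/3}.\tag{3.10}$$
By Lemma 3.2(b), there is a fixed $\nu>0$ such that, for $n_0<k\le n$,
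$$\mathbb E_{k-1}O_k\le N^{-\nu}(1+O_{k-1})\qquad\text{on }\{X_{k-1}\ge\ell_k\}.\tag{3.11}$$

*Step 2: a Lyapunov function.* For $n_0\le k\le n-1$, define
$$V_k=\min\Big\{1,\frac{\ell_{k+1}+1}{X_k+1}\Big\}.$$
Thus $V_{k-1}<1$ exactly when $X_{k-1}>\ell_k$. On that event, (3.11) yields
$$\mathbb E_{k-1}V_k\le\frac{\ell_{k+1}+1}{N+1}\,\big(1+\mathbb E_{k-1}O_k\big)\le2\rho+N^{-\nu}\,\frac{\ell_{k+1}+1}{\ell_k+1}\,V_{k-1}\le2\rho+\tfrac12V_{k-1}.$$
The last inequality holds because $\ell_{k+1}/\ell_k=N^{o(1)}$, by (A5).

Since $V_k\le1$, we have $\mathbb E_{k-1}V_k\le V_{k-1}+2\rho$ in every configuration. Consequently, for $n_0<k\le n-2$,
$$\mathbb E_{k-1}V_{k+1}\le\tfrac12V_{k-1}+4\rho\qquad\text{on }\{V_{k-1}<1\}.$$

On $\{V_{k-1}=1\}$ we use Lemma 3.3. With conditional probability at least $r$,
$$X_{k+1}\ge e^{\beta_1J(k+1)}\ge2(\ell_{k+2}+1),$$
and then $V_{k+1}\le1/2$. The two cases together give
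$$\mathbb EV_{k+1}\le(1-r/2)\,\mathbb EV_{k-1}+4\rho.\tag{3.12}$$

For $k\in\{n_0,n_0+1\}$, (3.2), (3.9) and (3.10) give
$$\mathbb EV_k\le\mathbb P(X_k<N/2)+4\rho\le2\,\mathbb E\pi_k^N(B^c)+4\rho\le CN^{-\delta}.$$
Iterating (3.12) and using (3.10), we get
$$\mathbb EV_k\le CN^{-\delta}+4\rho\min\{n,2/r\}\le CN^{-\delta},\qquad n_0\le k\le n-1.\tag{3.13}$$

*Step 3: the last iterations.* Fix an integer $T\ge2/\nu$. Let $G$ be the event that $V_k<1$ for all $n-1-T\le k\le n-2$. By (3.13), $\mathbb P(G^c)\le CTN^{-\delta}$. Applying (3.11) $T$ times, starting from $O_{n-1-T}\le N$, gives
$$\mathbb E[O_{n-1};\,G]\le TN^{-\nu}+N^{1-\nu T}.$$
Hence $\mathbb E\pi_{n-1}^N(B^c)\le CN^{-\delta}$.

Now apply (3.7) with $K=\ell_n$. Use Lemma 3.2(a) for the parents in $B$, and $\mathbb E_{n-1}w_i=1$ for the others. This gives
$$e(n,N)\le3\sqrt\rho+4e^{-bJ}+4\,\mathbb E\pi_{n-1}^N(B^c)\le CN^{-\delta}.\qquad∎$$

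### 3.4. A lower bound for every model

Below the exponent $\kappa$, a single proposal carries, with probability at least $1/2$, a fixed share of the weight near $\gamma^*$. For i.i.d. samples, Chatterjee and Diaconis give a heuristic for such a bound [6, Section 2] and prove a version on the logarithmic scale [6, Theorem 3.5]. We follow the outline of their heuristic. The inequality that makes it rigorous here comes from an exchangeable pair, in the manner of Stein [15].

**Lemma 3.5.** If $\eta>0$ and $t\le J(v_1(\gamma)-\eta)$, then
$$\mathbb E_\gamma[e^S;\,S\le t]\le\frac{Le^L}\eta\,e^t\,\mathbb P_\gamma(S>t).$$

**Proof.** Work under $\mathbb P^1_\gamma$. Obtain $S'$ from $S$ by replacing the first summand with an independent copy. By symmetry among the summands,
$$\eta\,\mathbb P_\gamma^1(S\le t)\le\mathbb E_\gamma^1[v_1(\gamma)-S/J;\,S\le t]=\mathbb E^1_\gamma[S'-S;\,S\le t].$$
The pair $(S,S')$ is exchangeable, so the event $\{S\le t,\ S'\le t\}$ contributes zero. Since $|S'-S|\le L$, the remainder is at most $L\,\mathbb P^1_\gamma(t<S'\le t+L)$. Multiplying by $U(\gamma)^J$ gives
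$$\eta\,\mathbb E_\gamma[e^S;\,S\le t]\le L\,\mathbb E_\gamma[e^S;\,t<S\le t+L]\le Le^{t+L}\,\mathbb P_\gamma(S>t).\qquad∎$$

**Theorem 3.6. (Necessity of the first term)** Assume (A), and let $0<\alpha<\kappa$. For any initial positions,
$$\liminf_{n\to\infty}\ \inf_{N\le e^{\alpha J(n)}}e(n,N)>0 .$$

**Proof.** Suppose that $e(n,N)\to0$ along a sequence with $n\to\infty$ and $N\le e^{\alpha J}$. Put $\bar w_i=w_i/\sum_jw_j$ and $\bar\pi=\sum_i\bar w_i\delta_{\tilde\gamma_i}$.

*Step 1: the weights must be spread out.* For every neighborhood $B$ of $\gamma^*$, the expected fraction of particles that move in the Metropolis–Hastings step is at most
$$\bar q\lambda(B)+\mathbb E\pi_n^N(B^c)=\bar q\lambda(B)+o(1).$$
Since $\lambda(B)$ can be arbitrarily small, this expected fraction tends to zero. The empirical law just after selection has conditional mean $\bar\pi$. Jensen's inequality therefore gives
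$$\sup_{|f|\le1}\mathbb E|\bar\pi f-\pi_nf|\to0.$$

Partition $\Gamma$ into finitely many cells of $\pi_n$-mass at most $1/n$, and let $f$ take independent uniform signs on the cells. The average of $|\bar\pi f-\pi_nf|$ over the signs is at least the largest discrepancy on one cell, which is at least $\max_i\bar w_i-1/n$. Thus, in probability,
$$\max_i\bar w_i\to0,\qquad\bar\pi(B)\to1\quad\text{for every neighborhood }B\text{ of }\gamma^*.\tag{3.14}$$

*Step 2: they are not spread out.* Choose $\eta>0$ and $B$ so that $H_1\ge\alpha+2\eta$ on $B$. Condition on the parents and on all the positions $\tilde\gamma_i$. The weights are then independent, and each $w_i$ is a constant multiple of $e^{S_i}$.

Let $I=\{i:\tilde\gamma_i\in B\}$ and $t_i=J(v_1(\tilde\gamma_i)-\eta)$. For $i\in I$, Markov's inequality gives
$$\mathbb P(S_i>t_i)\le e^{-J(H_1(\tilde\gamma_i)-\eta)}\le e^{-\eta J}/N.$$
Put $C_1=Le^L/\eta$. For $z>0$, apply Lemma 3.5 at the smaller of $t_i$ and the score at which $w_i=z$. This gives
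$$\mathbb E[w_i;\ w_i\le z,\ S_i\le t_i]\le C_1z\big(\mathbb P(w_i>z)+1/N\big).$$

If $|I|\ge4$, choose $z>0$ such that
$$\sum_{i\in I}\mathbb P(w_i>z)\le3\le\sum_{i\in I}\mathbb P(w_i\ge z).$$
Then $W=\sum_{i\in I}\min\{w_i,z\}\mathbf 1_{S_i\le t_i}$ has mean at most $(4C_1+3)z$. With probability at least $1-e^{-\eta J}-e^{-3}-\frac14\ge\frac12$, we have simultaneously
$$S_i\le t_i\ \text{ for all }i\in I,\qquad\max_{i\in I}w_i\ge z,\qquad W\le4(4C_1+3)z.$$
On that event,
$$\sum_{i\in I}w_i\le\frac Wz\max_iw_i\le4(4C_1+3)\max_iw_i.$$
The resulting bound is trivial when $|I|\le3$. Hence $\bar\pi(B)\le4(4C_1+3)\max_i\bar w_i$ with probability at least $1/2$, contradicting (3.14). ∎

Theorems 3.4 and 3.6 together determine the critical exponent for fast cooling.

**Corollary 3.7.** Assume (A) and $J(n)/\log n\to\infty$. Let $\log N/J(n)\to\alpha$. Then $e(n,N)\to0$ if $\alpha>\kappa$, and $e(n,N)$ stays bounded away from zero if $\alpha<\kappa$.

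### 3.5. The price of logarithmic cooling

When $J(n)\sim a\log n$, the exponent in (1.2) is $\kappa+\min\{\kappa,1/a\}$. We show that it is optimal under (A). Below it, the algorithm may even fail to locate the optimum.

**Theorem 3.8. (Optimality of the threshold)** Let $\kappa,\alpha>0$, and suppose that one of the following holds:

(i) $J$ satisfies (A5), and $\alpha<\kappa$;

(ii) $J(n)=\lceil a\log(n+1)\rceil$ with $a>0$, and $\kappa\le\alpha<\kappa+\min\{\kappa,1/a\}$.

Then there is a model on $\Gamma=[0,1]\cup[2,5]$ satisfying (A), with $\gamma^*=0$ and with (1.1) equal to $\kappa$, such that for $N=\lceil e^{\alpha J(n)}\rceil$ and any initial positions,
$$\mathbb E\,\pi_n^N([0,1])\to0.$$
In particular $e(n,N)\to2$. The importance proposals are truncated Gaussian walks with variance proportional to $1/J(n)$. In case (ii), the constant of proportionality differs between the two intervals.

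**Proof.** *The model.* Write $A=[0,1]$ and $A'=[2,5]$. In case (i), let $\eta=(\kappa-\alpha)/2$. In case (ii), choose $\eta>0$ with
$$\alpha-\kappa+20\eta<\min\{\kappa,1/a\},$$
and put $d=\alpha-\kappa+8\eta$. In both cases let $s=\eta/(200\kappa)$.

For $g>0$ and $\omega\in(0,1)$, let $\zeta_g$ take the high value $\omega+(1-\omega)e^g$ with probability $e^{-g}$, and the value $\omega$ otherwise. Its mean is $1$. As $\omega\to0$, locally uniformly in $g$,
$$\mathbb E\,\zeta_g\log\zeta_g\to g,\qquad\mathbb E\,\zeta_g^s\to e^{-(1-s)g}.$$
By the intermediate value theorem there is $g(\omega)\to\kappa$ such that $\zeta=\zeta_{g(\omega)}$ satisfies $\mathbb E\,\zeta\log\zeta=\kappa$. Let $\zeta'=1$ in case (i), and $\zeta'=\zeta_{\alpha-\eta}$ in case (ii). Fix $\omega$ so small that
$$e^{52\kappa s}\,\mathbb E\,\zeta^s\le e^{-\kappa+\eta},\qquad1-\omega\ge e^{-\eta},\qquad\text{and, in case (ii),}\quad\mathbb E\,(\zeta')^s\le e^{-\alpha+2\eta}.$$

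Let $u(\gamma,Y)$ have the law of $e^{-\eta\gamma}\zeta$ on $A$, and that of $e^{-\eta}\zeta'$ on $A'$. Take $q_n=1$ and $k_n(x,\gamma)\propto e^{-J(n)c_x(\gamma)}$. Here $c_x(\gamma)=2\kappa(\gamma-x)^2$, except that in case (ii) we set $c_x(\gamma)=d(\gamma-x)^2/9$ for $x\in A$. Assumption (A) holds, and
$$e^{-Jc_x(\gamma)}\le k_n(x,\gamma)\le C\sqrt J\,e^{-Jc_x(\gamma)},\qquad c_x(\gamma)\le50\kappa.\tag{3.15}$$

Call a scored position in $A$ *heavy* if $S\ge-52\kappa J$. By Markov's inequality for $e^{sS}$, a given position in $A$ is heavy with probability at most $e^{-(\kappa-\eta)J}$. By (3.2) and (3.15), an importance proposal in $A$ that is not heavy has weight at most $e^{-2\kappa J+o(J)}$.

*Case (i).* With probability tending to one, none of the $4N$ positions scored in iterations $n-1$ and $n$ is heavy. At iteration $n-1$, every Metropolis proposal into $A'$ is then accepted. Since $\lambda(A')=3/4$, with probability tending to one at least $N/2$ particles end this iteration in $A'$, and some importance proposal of iteration $n$ lies in $A'$.

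That proposal has weight at least $e^{-\eta J-o(J)}$. The proposals in $A$ have total weight at most $Ne^{-2\kappa J+o(J)}$, which is negligible in comparison. Finally, a move from $A'$ to a position of $A$ that is not heavy is accepted with probability at most $e^{-51\kappa J}$. This proves case (i).

*Case (ii).* Write $J=J(n)$ and consider iterations $n/2\le k\le n$. For these, $J(k)=J+O(1)$, so replacing $J(k)$ by $J$ changes our estimates only by constant factors. Let $X_k$ count the particles in $A$, and put
$$\ell=e^{(\kappa-2\eta)J},\qquad R_k=\min\{1,X_k/\ell\}.$$
Call an importance proposal *perfect* if it lies in $A'$ and all its draws take the high value. Given a position in $A'$, this has probability $e^{-(\alpha-\eta)J(k)}$. The score of a perfect proposal is at least $(\alpha-3\eta)J(k)$.

*Returning to $A$ is difficult.* Suppose that $R_{k-1}<1$. By (3.15) and $\alpha<2\kappa$, the expected number of importance proposals in $A$ is at most $X_{k-1}+1$. The probability that one of them is heavy is therefore at most
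$$Ce^{-\eta J}R_{k-1}+Ce^{-(\kappa-\eta)J}.$$
At least $N/2$ parents lie in $A'$. So a perfect proposal exists, except with probability at most $\exp(-e^{\eta J}/C)$.

Let $G$ be the event that some importance proposal is perfect and none is heavy. On $G$,
$$\hat h_k1\ge e^{-4\eta J},\qquad\hat h_k\mathbf 1_A\le e^{-2\kappa J+o(J)}.$$
Let $\psi=\mathbf 1_{A'}M_k\mathbf 1_A$. The inequality $\min\{e^S,e^{S'}\}\le e^{sS+(1-s)S'}$ gives
$$h_k\psi\le Z_k^{-1}\big(\mathbb E(\zeta')^s\ \mathbb E\zeta^{1-s}\big)^{J(k)}\le e^{-(\alpha-2\eta)J+o(J)}.$$
It follows that
$$\mathbb E_{k-1}[X_k;\,G]\le Ne^{4\eta J}\big(e^{-2\kappa J+o(J)}+h_k\psi\big)\le e^{7\eta J}.$$
Dividing by $\ell$ and adding the probability of $G^c$, we obtain
$$\mathbb E_{k-1}R_k\le\tfrac12R_{k-1}+Ce^{-(\kappa-9\eta)J}\qquad\text{on }\{R_{k-1}<1\}.\tag{3.16}$$

*Leaving $A$ is easier.* Now take any configuration at time $k-1$. Call a proposal $\gamma$ with parent $x$ *lucky* if it is perfect and $|c_x(\gamma)-d|\le\eta$.

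For every $x\in\Gamma$, there is a point of $A'$ where $c_x=d$. It is $x+3$ if $x\in A$, and it lies at distance $\sqrt{d/(2\kappa)}<1$ from $x$ if $x\in A'$. The set $\{\gamma\in A':|c_x(\gamma)-d|\le\eta\}$ thus has measure bounded below, uniformly in $x$.

Each proposal is therefore lucky with probability between $e^{-(d+\alpha)J}/C$ and $1/2$. Some proposal is lucky with probability at least $e^{-dJ}/C$. By (3.15), a lucky proposal has weight at least $Ne^{(d-5\eta)J}$.

Condition on the first lucky index being $i$, and on $\xi_i$. Every other proposal is either unconditioned or conditioned on an event of probability at least $1/2$. Its expected weight is thus at most $2$. A new particle can lie in $A$ only if it descends from another proposal, or if it is a copy of $\xi_i$ that moves. By (3.6), the conditional mean of $X_k$ is at most
$$2Ne^{-(d-5\eta)J}+Ne^{-S_i}\le Ce^{(\kappa-3\eta)J}\le\ell/2.$$
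With $r=e^{-(d+\eta)J}$, it follows that in every configuration, for large $n$,
$$\mathbb E_{k-1}R_k\le1-r.\tag{3.17}$$

*Balance of the two rates.* Use (3.16) on $\{R_{k-1}<1\}$ and (3.17) on its complement. This gives
$$\mathbb ER_k\le(1-r)\,\mathbb ER_{k-1}+Ce^{-(\kappa-9\eta)J},$$
and hence
$$\mathbb ER_n\le e^{-r\lfloor n/2\rfloor}+Ce^{-(2\kappa-\alpha-18\eta)J}.$$
Since $n\ge e^{J/a}/C$ and $d+\eta<1/a$, the first term tends to zero. So does the second, by the choice of $\eta$. Finally, $\pi_n^N(A)\le R_n$ because $\ell\le N$. ∎

The model of case (ii) can be taken the same for all $a\le1/\kappa$. This range contains the coefficient prescribed in [2], which is at most $1/L$. Thus, for each $\alpha\in(\kappa,2\kappa)$, there is a model in which that schedule misses the optimum with $\lceil e^{\alpha J}\rceil$ particles. By Corollary 3.7, linear cooling to the same value of $J$ succeeds in that model with the same number of particles.

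### 3.6. The error in the critical window

For polynomial cooling and a regular optimum, the transition of Corollary 3.7 can be described exactly. A Gaussian window for the total weight is familiar from the random energy model [4, 13]. Here the center of the window varies with the position, and this distorts the normalized law.

**Theorem 3.9. (Limiting error)** Assume (A), and $J(n)\ge n^a$ for some $a>0$ and all large $n$. Suppose that $\gamma^*$ is interior, that $H_1$ is differentiable at $\gamma^*$ with gradient $g$, and that
$$\log U(\gamma^*+z)=-\tfrac12z^\top Qz+o(|z|^2)$$
with $Q$ positive definite. Put $\varsigma^2=\Lambda_{\gamma^*}''(1)$ and $\tau^2=g^\top Q^{-1}g$. If
$$\frac{\log N-\kappa J(n)}{\sqrt{J(n)}}\to t\in\mathbb R,$$
then
$$e(n,N)\to\mathbb E\left|\frac{\Phi\big((t-\tau W)/\varsigma\big)}{\Phi\big(t/\sqrt{\varsigma^2+\tau^2}\big)}-1\right|,$$
where $W$ is standard normal and $\Phi$ is its distribution function.

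**Proof.** At iteration $k$, put
$$z=\sqrt{J(k)}\,(\gamma-\gamma^*),\qquad\Sigma=\frac{S-\kappa J(k)}{\sqrt{J(k)}},$$
and let $B_k$ be the ball of radius $J(k)^{-1/3}$ about $\gamma^*$. Compactness and (A2) give $\log U(\gamma)\le-b|\gamma-\gamma^*|^2$ on $\Gamma$. By Laplace's method, $Z_k$ is of order $J(k)^{-m/2}$, the law of $z$ under $\pi_k$ tends to $\mathcal N(0,Q^{-1})$, and $\pi_k(B_k^c)\le e^{-bJ(k)^{1/3}}$ for large $k$.

Since $v_1=H_1+\log U$, the Berry–Esseen theorem gives, for fixed $t'$ and locally uniformly in $z$,
$$\mathbb P_\gamma^1(\Sigma\le t')\to\Phi\big((t'-g\cdot z)/\varsigma\big).\tag{3.18}$$
Hence $h_k(\Sigma\le t')\to\Phi(t'/\sqrt{\varsigma^2+\tau^2})$. Also, if the parent lies in $B_{k-1}$ and the proposal lies in $B_k$, then (A3) gives
$$w_i\le\exp\big(S_i+CJ(k)^{1/3}\big).\tag{3.19}$$

*Step 1: localization of the parents.* Define $n_0$ as in the proof of Theorem 3.4. Since $\theta\kappa\le1/2$, we have $n_0<n-1$ for large $n$, and $J(n_0)$ is of order $J=J(n)$. By (3.9), $\mathbb E\pi^N_{n_0}(B_{n_0}^c)\to0$.

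Let $t_0=|t|+1$. For large $n$ and $n_0<k\le n$,
$$\log N\ge\kappa J(k)-t_0\sqrt{J(k)}.$$
The set $E_k=\{\gamma\in B_k,\ \Sigma\le-t_0-2\}$ has $h_k$-mass at least some fixed $r>0$. By (3.19), a proposal in $E_k$ with parent in $B_{k-1}$ has weight at most $Ne^{-\sqrt{J(k)}}$.

Suppose that $\pi_{k-1}^N(B_{k-1})\ge1/2$. Chernoff's bound gives $\hat h_k1\ge r/4$, except with conditional probability at most $\exp(-re^{\sqrt{J(k)}}/16)$. By (3.5) and invariance,
$$\mathbb E_{k-1}\pi_k^N(B_k^c)\le\frac4r\,\pi_k(B_k^c)+\exp\big(-re^{\sqrt{J(k)}}/16\big)\le e^{-bJ^{1/3}}.$$
Markov's inequality and a union bound over at most $n\le J^{1/a}$ iterations now yield
$$\mathbb E\pi_{n-1}^N(B_{n-1}^c)\to0.$$

*Step 2: the weighted sample.* Let $\mu_n$ be the restriction of $h_n$ to $\{\Sigma\le t\}$. Take any functions $\varphi_n$ with $|\varphi_n|\le1$, fix $\eta>0$, and split the terms of $\hat h_n\varphi_n$ into three groups.

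- The first group has parent in $B_{n-1}$, position in $B_n$, and $\Sigma\le t-\eta$. By (3.19), its weights are at most $Ne^{-\eta\sqrt J/2}$. Its contribution therefore has conditional variance tending to zero. By Step 1 and (3.18), its conditional mean is $\mu_n\varphi_n+O(\eta)$, up to a term tending to zero in probability.
- The second group consists of the other terms with $\Sigma\le t+\eta$. By (3.5), its expected absolute contribution is $O(\eta)+o(1)$.
- The third group has $\Sigma>t+\eta$. By (3.5), it is nonempty with probability at most $Ne^{-\kappa J-(t+\eta)\sqrt J}$, which tends to zero.

Letting $\eta\to0$ shows that $\hat h_n\varphi_n-\mu_n\varphi_n\to0$ in probability.

*Step 3: selection and moves.* We have $h_n(S<\kappa J/2)\to0$. By (3.6), $\mu_nM_nf-\mu_nf\to0$ uniformly over $|f|\le1$. Apply Step 2 to $\varphi_n=1$ and to $\varphi_n=M_nf_n$, for an arbitrary sequence with $|f_n|\le1$. The ratios involved are bounded and $\mu_n1$ has a positive limit, so
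$$\sup_{|f|\le1}\mathbb E\Big|\pi_n^Nf-\frac{\mu_nf}{\mu_n1}\Big|\to0.$$
Therefore
$$e(n,N)=\int\Big|\frac{\mathbb P^1_\gamma(\Sigma\le t)}{\mu_n1}-1\Big|\,\pi_n(d\gamma)+o(1),$$
and (3.18) gives the stated limit. ∎

If $g\ne0$, the limit is positive for every $t$ and tends to zero as $t\to+\infty$. If $g=0$, it vanishes for every $t$.

### 3.7. A practical point of view

For a logarithmic schedule $J(n)\sim a\log n$, Theorem 3.4 shows that $N\ge n^{2\kappa a+\varepsilon}$ is enough for large $n$. This replaces the requirement $\log N/n^{c_0}\to\infty$ that comes from (3.1). For linear cooling, which is used in the experiments of [2], the critical size is $e^{\kappa J+o(J)}$.

Jensen's inequality gives
$$\kappa\le\log\Big(1+\frac{\operatorname{Var}u(\gamma^*,Y)}{U(\gamma^*)^2}\Big).$$
The exponent is thus controlled by the relative variance of the utility at the optimum alone. Replacing $u$ by an average over a fixed number of independent data sets leaves $U$ unchanged and divides this variance by that number.

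The second term of (1.2) is caused by the locality of $k_n$. Suppose that a fixed uniform component is mixed into $k_n$, as in Hesterberg's defensive sampling [12]. The proof of Lemma 3.2(a) then applies to every parent. Lemma 3.1 and Theorem 3.6 show that the critical exponent becomes $\kappa$ for every schedule satisfying (A5).

## 4. Conclusion

Under Assumption (A), a population of $e^{\kappa J(n)}\min\{n,e^{\kappa J(n)}\}$ particles suffices, up to a factor $e^{\varepsilon J(n)}$. This size is necessary, on the exponential scale, in every model when cooling is faster than logarithmic, and in the worst case when cooling is logarithmic.

Some questions remain. We have not optimized the exponent $\delta$ of Theorem 3.4. For a given model under logarithmic cooling, our results only place the threshold between $\kappa$ and $\kappa+\min\{\kappa,1/a\}$. Finally, the example attaining the upper value uses a disconnected parameter set and two proposal variances. We do not know whether that value is attained on a convex set with a single variance.
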